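\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rA}{\mathcal{A}}
\newcommand{\rF}{\mathcal{F}}
\newcommand{\rI}{\mathcal{I}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bu}{\overline{u}}
\newcommand{\con}{\mathbb{X}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\bM}{\overline{\mathbf{M}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\smallskip\underline{\it #1.}}

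\title{Worst-case mean-field rate of a consensus-based algorithm for multiplayer games with coercive costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Huang and Warnett \cite{HW} bound the $L^p$ distance between a consensus-based particle method for multiplayer games and its mean-field limit, for initial laws with $q$ moments and $p\le q/2$. We determine how far this estimate can be improved for coercive costs, $q\ge2$, and isotropic or anisotropic noise of strength $\sigma$. For $p\le 2q$ and $N$ particles per player, the error on $[0,T]$ is at most $N^{-\gamma+o(1)}$, where
\[
\gamma=\min\Big\{\frac12,\ \frac qp-\frac1q-\Big(1-\frac qp\Big)\kappa\sigma^2T\Big\}.
\]
With three or more players, no larger exponent holds for all games. The constant $\kappa$ is the value of a deterministic control problem and lies between $1/\log 2$ and $1/(2\log2-1)$. Thus for $q<p\le 2q$ there is a finite critical time, beyond which the error can diverge as $N\to\infty$. For $p>2q$ the error can be infinite, already in a quadratic two-player game.

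\section{Introduction}

\subsection{CBO for multiplayer games}

Consensus-based optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method in which a noisy swarm drifts towards a weighted average of its members. Chenchene, Huang and Qiu \cite{CHQ} adapted it to the search for Nash equilibria. There are $M\ge2$ players. Player $m\in[M]:=\{1,\dots,M\}$ chooses $x_m\in\RR^d$ and pays $\rE_m(x)=\rE_m(x_m;x_{-m})$, where $x=(x_1,\dots,x_M)$ and $x_{-m}$ collects the choices of the opponents. For $\alpha>0$, a probability measure $\mu$ on $\RR^d$ and $y\in\RR^{(M-1)d}$, the consensus point is
\[
\con_\alpha^m(\mu,y):=\frac{\int x_m\,\omega_m(x_m;y)\diff\mu(x_m)}{\int\omega_m(x_m;y)\diff\mu(x_m)},\qquad \omega_m:=e^{-\alpha\rE_m}.
\]
Player $m$ runs $N$ particles, with empirical measure $\rho_t^{m,N}$ and sample mean $\mM_t^m:=\frac1N\sum_iX_t^{m,i}$. They solve
\begin{equation}\label{eq:cbo}
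\diff X_t^{m,i}=-\lambda(X_t^{m,i}-u_t^m)\diff t+\sigma D(X_t^{m,i}-u_t^m)\diff B_t^{m,i},\qquad u_t^m:=\con_\alpha^m(\rho_t^{m,N},\mM_t^{-m}).\tag{CBO}
\end{equation}
Here $\lambda,\sigma>0$ and the $B^{m,i}$ are independent Brownian motions. In this paper the noise is always isotropic, $D(x)=|x|\,\mathrm{id}$, or anisotropic, $D(x)=\mathrm{diag}(x)$. The mean-field particles solve
\begin{equation}\label{eq:mf}
\diff \bX_t^{m,i}=-\lambda(\bX_t^{m,i}-\bu_t^m)\diff t+\sigma D(\bX_t^{m,i}-\bu_t^m)\diff B_t^{m,i},\qquad \bu_t^m:=\con_\alpha^m(\overline\rho_t^{m},\bM_t^{-m}),\tag{MF CBO}
\end{equation}
where $\overline\rho_t^m$ and $\bM_t^m$ are the law and the mean of $\bX_t^{m,i}$. The initial positions $X_0^{m,i}=\bX_0^{m,i}$ have law $\rho_0^m$ and are independent of each other and of the Brownian motions. We study the error
\[
\Err_N(p,T):=\max_{m\in[M]}\Big(\EE\Big[\sup_{t\le T}|X_t^{m,1}-\bX_t^{m,1}|^p\Big]\Big)^{1/p}.
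\]

\subsection{Motivation}

The convergence theorem of \cite{CHQ} concerns \eqref{eq:mf}, and an estimate of $\Err_N$ transfers it to the algorithm. For a single swarm, the mean-field limit was proved on compact hypersurfaces in \cite{FHPS}, without a rate in \cite{HQ}, and on an event of high probability in \cite{FKR}. Gerber, Hoffmann and Vaes \cite{GHV} obtained a rate in $L^p$, which Huang and Warnett \cite{HW} extended to games. For coercive costs and $q\ge4$ initial moments, \cite[Theorem 1.3]{HW} reads
\begin{equation}\label{eq:HW}
\Err_N(p,T)\le CN^{-\min\left\{\frac12,\ \frac{q-p}{2p^2},\ \frac{q-2}8\right\}},\qquad 0<p\le q/2 .
\end{equation}
The restriction $p\le q/2$ and the exponent $(q-p)/(2p^2)$ recur in later work on min-max problems \cite{HW2} and on variants of CBO \cite{Haug}. Under further assumptions, uniform-in-time estimates are known for related models \cite{GHKV,BDEZ,HHK}. The closest lower bound known to us is \cite[Appendix C]{HHK}, which uses a constant cost to show that the rate proved there for kinetic CBO is sharp.

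In all these results the exponent of $N$ is independent of $T$. We show that the best exponent for games does depend on $T$ once $p>q$. The cause is a feature of \eqref{eq:cbo} that a single swarm lacks: the opponents enter through an \emph{unweighted} mean. A swarm contains an outlier of size $NR$ with probability about $N^{1-q}R^{-q}$. Its own consensus point ignores the outlier, but its mean moves by $R$, and the best response of an opponent may move as far. If the opponent can follow, this event contributes $N^{1-q}R^{p-q}$ to $\Err_N^p$.

A consensus point stays in the convex hull of its swarm, whose initial radius is about $N^{1/q}$. The problem is therefore to find how fast a finite swarm can expand. We prove that the largest expansion factor is $N^{\kappa\sigma^2T+o(1)}$, and that games come arbitrarily close to this exponent.

\subsection{Main Results}

We use the assumptions of \cite{HW} in the coercive case $\ell>0$. Bounded costs are not treated.
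\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For some $C>0$ and $s\ge0$, we have $|\rE_m(x)-\rE_m(x')|\le C(1+|x|+|x'|)^s|x-x'|$ for all $m,x,x'$.
\item\label{A2} For some $C>0$ and $\ell>0$, we have $C^{-1}|x|^\ell-C\le\rE_m(x)\le C(|x|^\ell+1)$ for all $m,x$.
\item\label{A3} The laws $\rho_0^1,\dots,\rho_0^M$ have finite moments of order $q\ge2$.
\end{enumerate}
By \cite[Theorems 1.1 and 1.2]{HW}, both systems then have unique strong solutions, $\bu^m$ is continuous, and $\EE\sup_{t\le T}|\bX_t^{m,i}|^q<\infty$.

Let $\be$ be the first basis vector of $\RR^d$. A \emph{plan} consists of times $0=\tau_0<\dots<\tau_n$, $n\ge1$, and points $z_0=\be,z_1,\dots,z_n\in\RR^d$ with the following property. Put $z(\tau):=z_j$ on the \emph{phase} $[\tau_j,\tau_{j+1})$. Then for each $j\in[n]$ there are a path $x_j$ and a bounded measurable control $h_j:[0,\tau_j]\to\RR^d$ with
\begin{equation}\label{eq:plan}
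\dot x_j=|x_j-z|\,h_j,\qquad x_j(0)=0,\qquad x_j(\tau_j)=z_j,\qquad \frac12\int_0^{\tau_j}|h_j|^2\diff\tau<1 .
\end{equation}
The last quantity is the \emph{action} of Freidlin and Wentzell \cite{FW}. In the time $\tau=\sigma^2t\log N$, action below $1$ is what the luckiest of $N$ particles can afford. A plan is thus an itinerary for the consensus point in which a particle reaches each stop in time. We define
\[
\kappa_d:=\sup_{\text{plans in }\RR^d}\frac{\log|z_n|}{\tau_n},\qquad
\kappa:=\begin{cases}\kappa_d&\text{for isotropic noise},\\ \kappa_1&\text{for anisotropic noise},\end{cases}
\]
\[
\Gamma(v):=\frac qp-\frac1q-\Big(1-\frac qp\Big)v\sigma^2T,\qquad \gamma:=\min\Big\{\frac12,\Gamma(\kappa)\Big\}.
\]
Note that $\gamma=\frac12$ for $p\le q$, and that
\begin{equation}\label{eq:Gamma}
-p\,\Gamma(v)=1-q+(p-q)\big(1/q+v\sigma^2T\big).
\end{equation}

\begin{theorem}[Speed limit for a swarm]\label{thm:speed}
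For every $d$ we have $\frac1{\log2}\le\kappa_d\le\frac1{2\log2-1}$. Let $X^1,\dots,X^N$ have deterministic initial positions and solve
\begin{equation}\label{eq:swarm}
\diff X_t^i=-\lambda(X_t^i-u_t)\diff t+\sigma D(X_t^i-u_t)\diff B_t^i
\end{equation}
with independent Brownian motions and $u_t=\sum_i\theta_t^iX_t^i$. The weights $\theta_t^i\ge0$ are progressively measurable, sum to one, and are otherwise arbitrary. Then for all $p\ge1$ and $T,\varepsilon>0$,
\[
\Big\|\sup_{t\le T}\max_i|X_t^i|\Big\|_p\le CN^{\kappa\sigma^2T+\varepsilon}\max_i|X_0^i|,
\]
where $C$ does not depend on $N$, the weights or the initial positions.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \ref{A1}--\ref{A3} and let $T,\varepsilon>0$. If $0<p\le q$, then $\Err_N(p,T)\le CN^{-1/2}$. If $q<p\le2q$, then $\Err_N(p,T)\le CN^{-\gamma+\varepsilon}$. The constants are independent of $N\ge2$.
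\end{theorem}

The main result is that this exponent cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M\ge3$, $d\ge1$, $q\ge2$, $0<p\le2q$ and $\alpha,\lambda,\sigma,T,\varepsilon>0$. For either type of noise there are costs and initial laws, depending on these parameters and satisfying \ref{A1}--\ref{A3} with $s=3$ and $\ell=2$, such that
\[
\Err_N(p,T)\ge N^{-\gamma-\varepsilon}\qquad\text{for all large }N.
\]
Each cost is strongly convex in its player's own variable, and the origin is the only Nash equilibrium.
\end{theorem}

The effect is also present in a quadratic game with arbitrarily weak coupling. Let $\pi_q$ be the law of $Y\be$, where $\PP(Y>y)=y^{-q}(1+\log y)^{-2}$ for $y\ge1$. It has a finite moment of order $q$.

\begin{theorem}[A quadratic game]\label{thm:quad}
Let $M\ge2$, $q\ge2$ and $\eta,T>0$. Take
\[
\rE_1(x)=|x_1-\eta x_2|^2+|x_{-1}|^2,\qquad \rE_m(x)=|x|^2\quad(m\ge2),\qquad \rho_0^1=\dots=\rho_0^M=\pi_q .
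\]
\begin{enumerate}[label=(\roman*)]
\item If $p>2q$, then $\Err_N(p,T)=\infty$ for every $N\ge2$.
\item If $p>q$, $d\ge2$ and the noise is isotropic, then $\Err_N(p,T)\ge N^{-\Gamma(1/70)}$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $q<p\le2q$, the exponent $\gamma$ changes sign at
\[
T_*=\frac{q^2-p}{q\,(p-q)\,\kappa\sigma^2},
\]
whatever the values of $\lambda$ and $\alpha$. For $T<T_*$ the error tends to $0$ in every game satisfying \ref{A1}--\ref{A3}. For each $T>T_*$ it tends to $\infty$ in some such game with three players. Only moments above $q$ are affected. In particular the mean-square Monte-Carlo rate holds for $q=2$, whereas \eqref{eq:HW} needs $q\ge6$.
\end{remark}

\begin{remark}
We do not know the numerical value of $\kappa$ beyond $1.44<\kappa<2.59$. We also do not know whether Theorem \ref{thm:lower} holds for $M=2$.
\end{remark}

\subsection{Notation}

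Positive constants $c,C$ may change from line to line and do not depend on $N$. The $\sigma$-algebra of the initial positions is $\rF_0$. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|Z\|_{r,0}:=\EE[|Z|^r\mid\rF_0]^{1/r}$. The segment between $x$ and $x'$ is $[x,x']$. \emph{With high probability} means with probability tending to one as $N\to\infty$. The letter $L=L_N$ denotes a number with $L\le\log N$ and $L/\log N\to1$.

\subsection{Paper structure}

Section \ref{sec:lemmas} collects the lemmas. Sections \ref{sec:speed}, \ref{sec:upper}, \ref{sec:lower} and \ref{sec:quad} contain the proofs of Theorems \ref{thm:speed}, \ref{thm:upper}, \ref{thm:lower} and \ref{thm:quad}.

\section{Necessary Lemmas}\label{sec:lemmas}

We first record bounds for the consensus point and for a single particle. We then show how to construct plans, how to find particles that follow a given control, and how an outlier moves a sample mean.

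\subsection{Bounds on the consensus point}

Part (i) below is a variant of \cite[Proposition A.3]{GHV}.

\begin{lemma}\label{lem:con}
\begin{enumerate}[label=(\roman*)]
\item Assume \ref{A2}. If $\mu(\{|x|\le R\})\ge\theta>0$, then
\[
|\con_\alpha^m(\mu,y)|\le C\big(R+|y|+(1+\log(1/\theta))^{1/\ell}\big).
\]
\item Let $\mu$ be the empirical measure of $x^1,\dots,x^N$ and $u=\con_\alpha^m(\mu,y)$. If $f:=\rE_m(\cdot\,;y)$ is convex, then $f(u)\le\min_if(x^i)+\alpha^{-1}\log N$. In particular, if $f=|\cdot-\zeta|^2+\mathrm{const}$, then
\begin{equation}\label{eq:near}
|u-\zeta|\le\min_i|x^i-\zeta|+\sqrt{\alpha^{-1}\log N}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The denominator of the consensus point is at least $\theta e^{-C(R+|y|)^\ell-C}$. Let $R'$ be a large multiple of $R+|y|+(1+\log(1/\theta))^{1/\ell}$. By \ref{A2}, a point with $|x|\ge R'$ has normalized weight at most $e^{-c|x|^\ell}$. These points contribute at most $\sup_x|x|e^{-c|x|^\ell}\le C$, and the others at most $R'$.

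(ii) The normalized weights $\theta^i$ satisfy
\[
\alpha\sum_i\theta^if(x^i)=-\sum_i\theta^i\log\theta^i-\log\sum_ie^{-\alpha f(x^i)}\le\log N+\alpha\min_if(x^i).
\]
Now apply the Jensen inequality.
\end{proof}

\subsection{Moment estimates for a single particle}

\begin{lemma}\label{lem:one}
Let $X$ and $\bX$ solve \eqref{eq:swarm} with the same initial position and Brownian motion, and with continuous adapted processes $u$ and $\bu$ respectively. Let $r\ge2$ and $t\le T$.
\begin{enumerate}[label=(\roman*)]
\item If $|u|\le K|X|+f$, then $\|\sup_{[0,T]}|X|\|_{r,0}\le C_K(|X_0|+\|\sup_{[0,T]}f\|_{r,0})$.
\item $\|\sup_{[0,t]}|X-\bX|\|_{r,0}^r\le C\int_0^t\|u_{t'}-\bu_{t'}\|_{r,0}^r\diff t'$.
\item $\int_0^T\|u_{t'}\|_{2,0}^2\diff t'\le C\|\sup_{[0,T]}|X|\|_{2,0}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $D$ is Lipschitz and $D(0)=0$, parts (i) and (ii) follow from the Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities. For (iii), the It\^o drift of $|X|^2$ is at least
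\[
\sigma^2|X-u|^2-2\lambda|X||X-u|\ge\tfrac{\sigma^2}4|u|^2-C|X|^2 .
\]
Integrate, localize and take conditional expectations.
\end{proof}

\begin{corollary}\label{cor:err}
Let $p\ge2$, assume \ref{A3}, and let $\bu^1$ be bounded on $[0,T]$. If $\rA\in\rF_0$ has positive probability and is independent of $X_0^{1,1}$, then
\[
\Err_N(p,T)^p\ge\PP(\rA)\Big(c\,\EE\Big[\int_0^T|u_t^1|^2\diff t\Bigm|\rA\Big]-C\Big)_+^{p/2}.
\]
\end{corollary}

\begin{proof}
Condition on $\rA$ and use $|X-\bX|^2\ge\frac12|X|^2-|\bX|^2$. Apply (iii) to $X^{1,1}$ and (i) to $\bX^{1,1}$, and then the Jensen inequality.
\end{proof}

\subsection{Construction of plans}

As with relaxed controls \cite{Warga}, a plan can imitate an average over several positions by visiting them in turn. Fix $\varepsilon\in(0,1)$ and finitely supported positive measures $\nu_0,\dots,\nu_{n-1}$ on $\RR^d$. For $0\le j\le n$, call $y$ \emph{accessible at step $j$} if there are points $y_0,\dots,y_j=y$ with
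\begin{equation}\label{eq:access}
|y_0|\le1,\qquad \sum_{k<j}\frac{|y_{k+1}-y_k|^2}{2\int\dist(z,[y_k,y_{k+1}])^2\diff\nu_k(z)}\le1+\varepsilon .
\end{equation}
Terms with $y_{k+1}=y_k$ count as zero.

\begin{lemma}\label{lem:relax}
Suppose that for each $j<n$ every atom of $\nu_j$ is accessible at step $j$. Then every point $y$ that is accessible at some step satisfies
\[
\log|y|\le\kappa_d\Big(C_\varepsilon+(1+2\varepsilon)\sum_k\nu_k(\RR^d)\Big),
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
Let $z$ be a step function on an interval $I$, let $x\neq x'$, and suppose $V:=\int_I\dist(z,[x,x'])^2\diff\tau>0$. Move a point $\xi$ from $x$ along the segment with speed $w|\xi-z|^2$, where $w:=|x'-x|/V$, and stop at $x'$. By the choice of $w$ it arrives within $I$. Its control is bounded and has norm $w|\xi-z|$, so the action is
\begin{equation}\label{eq:segment}
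\tfrac12w|x'-x|=|x'-x|^2/(2V).
\end{equation}

Choose $\Theta_0>2$ with $\frac1{2\Theta_0}+\frac{1+\varepsilon}{1+2\varepsilon}<1$. Our plan stays at $\be$ for time $\Theta_0$ and then at $-2\be$ for time $\Theta_0$. Next, in rounds $k=0,\dots,n-1$, it stays at each atom of $\nu_k$ for $1+2\varepsilon$ times the mass of that atom. Its last point is $y$.

We check \eqref{eq:plan} using \eqref{eq:segment}. The point $-2\be$ is reached in the first phase with action $2/\Theta_0<1$. Any $y_0$ in the unit ball is reached in the second phase with action at most $1/(2\Theta_0)$. From there, a point accessible at step $j$ is reached within the first $j$ rounds with additional action at most $(1+\varepsilon)/(1+2\varepsilon)$, and the path can then wait with zero control. Hence this is a plan, and the claim holds with $C_\varepsilon=2\Theta_0$.
\end{proof}

\subsection{Particles that follow a control}\label{sec:plant}

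With anisotropic noise, each coordinate of \eqref{eq:swarm} is a one-dimensional swarm with isotropic noise. Indeed, multiplying each scalar Brownian increment by the sign of the corresponding coordinate of $X^i-u$ (with $\mathrm{sgn}\,0=1$) gives independent Brownian motions, by L\'evy's theorem. With isotropic noise, the time change $\tau=\sigma^2Lt$ turns \eqref{eq:swarm} into
\begin{equation}\label{eq:scaled}
\diff X^i=-\frac{\lambda}{\sigma^2L}(X^i-u)\diff\tau+\frac{|X^i-u|}{\sqrt L}\diff W^i,\qquad 0\le\tau\le\tau_*:=\sigma^2TL .
\end{equation}
This equation is invariant under dilations of space.

The next proof uses the planting trick known from random constraint satisfaction \cite{AC}, which is close to the size-biasing of branching processes \cite{LPP}. Its moment estimate is that of the high-temperature phase of the random energy model \cite{Derrida}.

\begin{lemma}[Planting]\label{lem:plant}
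Fix $c_0\in(0,1)$ and $K,\delta>0$. Let the $X^i$ solve \eqref{eq:scaled} with deterministic initial positions and a continuous adapted $u$. Let $\rI_1,\dots,\rI_J$, $J\le KL$, be disjoint groups of $\lfloor N/(2J)\rfloor$ particles with $|X_0^i|\le1/L$. Give each group a number $r_g\ge1$ and a stopping time $s_g\le\tau_*$. Give each $i\in\rI_g$ a progressively measurable control $h^i$, and put $\xi_\tau^i:=\int_0^\tau|X^i-u|h^i$. Suppose that almost surely
\[
\frac12\int_0^{\tau_*}|h^i|^2\le c_0,\qquad |X^i-u|\le2|X^i-\xi^i|+f^i\quad\text{with}\quad\int_0^{s_g}(f^i)^2\le Kr_g^2 .
\]
Then with high probability every group $\rI_g$ contains a particle with $\sup_{[0,s_g]}|X^i-\xi^i|\le\delta r_g$.

Moreover, suppose that some given particle satisfies $|X^i-u|\le2|X^i-X_0^i|+f$ with $\int_0^{s_0}f^2\le K$, for a stopping time $s_0\le\tau_*$. Then $\sup_{[0,s_0]}|X^i-X_0^i|\le\delta$ with high probability. Both statements are uniform over all data satisfying the hypotheses.
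\end{lemma}

\begin{proof}
Let $Z^i:=\exp\big(\sqrt L\int h^i\cdot\mathrm{d}W^i-\frac L2\int|h^i|^2\big)$, and choose $a\in(0,1]$ with $(1+a)c_0<1$. At time $\tau_*$ we have $\EE(Z^i)^{1+a}\le N^{a(1+a)c_0}$. The martingales $Z^i$ need not be independent, but they are orthogonal. Let $n:=|\rI_g|$ and let $Z_g$ be their average over $\rI_g$ at time $\tau_*$. The BDG and Doob inequalities and the subadditivity of $x\mapsto x^{(1+a)/2}$ give
\[
\EE|Z_g-1|^{1+a}\le Cn^{-1-a}\sum_{i\in\rI_g}\EE\langle Z^i\rangle_{\tau_*}^{(1+a)/2}\le Cn^{-a}N^{a(1+a)c_0}\le CN^{-c}.
\]
Hence $\sum_g|Z_g-1|\to0$ and $Z:=\prod_gZ_g\to1$ in probability.

For $\mathbf i=(i_g)\in\prod_g\rI_g$, the product $\prod_gZ^{i_g}$ is the stochastic exponential of a martingale with bounded quadratic variation. It is therefore the density of a probability measure $\QQ_{\mathbf i}$, and $Z$ is the average of these densities. If $F$ is the event that the first conclusion fails, then
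\[
\PP(F)\le\PP(Z<\tfrac12)+2\max_{\mathbf i}\QQ_{\mathbf i}(F).
\]
Fix $\mathbf i$ and $i=i_g$. By the Girsanov theorem, $R:=X^i-\xi^i$ has the differential \eqref{eq:scaled}, with $W^i$ replaced by a $\QQ_{\mathbf i}$-Brownian motion. Put $\phi(\tau):=\EE_{\QQ_{\mathbf i}}\sup_{[0,\tau\wedge s_g]}|R|^4$. Since $\tau_*\le CL$, the Cauchy--Schwarz and BDG inequalities yield
\[
\phi(\tau)\le\frac C{L^4}+\frac C{L^2}\,\EE_{\QQ_{\mathbf i}}\Big(\int_0^{\tau\wedge s_g}|X^i-u|^2\Big)^2\le\frac{Cr_g^4}{L^2}+\frac CL\int_0^\tau\phi .
\]
After localization, the Gr\"onwall inequality gives $\phi(\tau_*)\le Cr_g^4L^{-2}$. By the Markov inequality, $\QQ_{\mathbf i}(F)\le CJL^{-2}\to0$. The second conclusion is the same computation under $\PP$ with $R=X^i-X_0^i$.
\end{proof}

\subsection{Outliers}

\begin{lemma}\label{lem:outlier}
\begin{enumerate}[label=(\roman*)]
\item Let $0<a<1/q$ and $\delta>0$. Divide $N$ independent samples of $\pi_q$ by $e^{aL}$. With high probability, at least $N/2$ of them have norm at most $1/L$, and one lies within $\delta$ of $\be$.
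\item Let $\rE_2(x)=|x|^2$, $\rho_0^2=\pi_q$ and $\beta>0$. There are events $\rA_N$, determined by the initial positions of player $2$, with $\PP(\rA_N)\ge N^{1-q-q\beta-o(1)}$ and the following property. Conditionally on $\rA_N$, with high probability,
\begin{equation}\label{eq:window}
e^{\beta L}\le|\mM_t^2|\le L^4e^{\beta L}\qquad\text{for all }t\le T,
\end{equation}
and the largest oscillation of $\mM^2/|\mM^2|$ over subintervals of $[0,T]$ of length $L^{-1/2}$ tends to zero in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\PP(Y>(1+\delta)y)\le(1+\delta)^{-q}\PP(Y>y)$, we have
\begin{equation}\label{eq:tail}
\PP\big(y\le Y\le(1+\delta)y\big)\ge c_\delta\,y^{-q}(1+\log y)^{-2},\qquad y\ge1 .
\end{equation}
Part (i) follows because $e^{aL}/L\to\infty$ and $Ne^{-aqL}L^{-2}\to\infty$.

For (ii), put $R:=NL^2e^{\beta L}$. Let $\rA_N$ be the event that for some $i$,
\[
R\le|X_0^{2,i}|\le2R\qquad\text{and}\qquad\sum_{j\ne i}|X_0^{2,j}|\le2N\EE Y .
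\]
For large $N$ the index $i$ is unique, so \eqref{eq:tail} and the Markov inequality give $\PP(\rA_N)\ge cNR^{-q}(\log R)^{-2}$.

By \eqref{eq:near}, $|u^2|\le|X^{2,j}|+C\sqrt L$ for every $j$. By Lemma \ref{lem:one}(i), the particles $j\ne i$ therefore contribute at most $C\sqrt L$, in conditional mean, to $\sup_t|\mM_t^2|$. As long as $|X^{2,i}|\ge R/L$, we also have $|X^{2,i}-u^2|\le3|X^{2,i}|$. By It\^o's formula, $\log|X^{2,i}|$ and $X^{2,i}/|X^{2,i}|$ then have drift and diffusion coefficients bounded independently of $N$. So with high probability $R/L\le|X^{2,i}|\le2LR$ on $[0,T]$, and by Kolmogorov's criterion the oscillation of the direction tends to zero. The outlier contributes between $Le^{\beta L}$ and $2L^3e^{\beta L}$ to the mean, and both claims follow.
\end{proof}

\section{Proof of Theorem \ref{thm:speed}}\label{sec:speed}

We first bound $\kappa_d$. We then show that, with high probability, the trajectory of a swarm can be converted into a plan.

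\step{Upper bound on $\kappa_d$} Let $v:=1/(2\log2-1)$ and $\psi(y):=2v\big(\log(1+y)-\frac y{1+y}\big)$. Then $\psi'(y)=2vy/(1+y)^2$ and $\psi(1)=1$. We show by induction that every plan has $|z_j|\le e^{v\tau_j}$. If this holds for the indices below $j$, then $|z(\tau)|\le e^{v\tau}$ on $[0,\tau_j)$. Thus $y:=e^{-v\tau}|x_j|$ satisfies $\dot y\le-vy+(1+y)|h_j|$. With $w:=vy/(1+y)$ we get
\[
\tfrac{\mathrm d}{\mathrm d\tau}\psi(y)\le-2w^2+2w|h_j|\le\tfrac12|h_j|^2 .
\]
Hence $\psi(y(\tau_j))<1$, that is, $|z_j|<e^{v\tau_j}$.

\step{Lower bound on $\kappa_d$} Let $v:=1/\log2$, and let $\nu_k$ put mass $\delta/2$ on each of the points $\pm e^{vk\delta}\be$. To reach $\pm e^{vj\delta}\be$, take $y_k:=\pm e^{v(2k-j)\delta}\be$. With $w_k:=e^{v(k-j)\delta}$, the sum in \eqref{eq:access} is, uniformly in $j$,
\[
(1+O(\delta))\sum_{k<j}\frac{2v^2\delta\,w_k^2}{1+w_k^2}\le(1+O(\delta))\int_{-\infty}^0\frac{2v^2e^{2v\tau}}{1+e^{2v\tau}}\diff\tau=(1+O(\delta))\,v\log2 .
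\]
For small $\delta$, Lemma \ref{lem:relax} gives $vn\delta\le\kappa_d(C_\varepsilon+(1+2\varepsilon)n\delta)$. Let $n\to\infty$ and then $\varepsilon\to0$.

\step{A crude bound} By Section \ref{sec:plant} it suffices to treat \eqref{eq:scaled}, with $L=\log N$. Fix $\varepsilon\in(0,1)$ and $\Theta>0$. Put $H_\tau:=\max_i|X_\tau^i|$ and $H^*:=\sup_{[0,\Theta]}H$, and assume $H_0\le1$. All estimates below are uniform in the weights and the initial positions.

Let $\Sigma:=\sum_i|X^i|^L$. Since $|X^i-u|\le2H\le2\Sigma^{1/L}$, It\^o's formula and the H\"older inequality bound the drift of $\Sigma$ by
\[
CLH^2\sum_i|X^i|^{L-2}\le CLN^{2/L}\Sigma=Ce^2L\Sigma .
\]
So $e^{-CL\tau}\Sigma_\tau$ is a supermartingale for a larger $C$, and $\Sigma_0\le e^L$. With $K:=2e^{1+C\Theta}$ we obtain
\begin{equation}\label{eq:crude}
\PP(H^*>y)\le\big(K/(2y)\big)^L,\qquad y>0 .
\end{equation}

\step{No particle has large action} Divide $[0,\Theta]$ into intervals $I_k=[k\delta,(k+1)\delta]$, $0\le k<n$. Put $\Delta_k^i:=X_{(k+1)\delta}^i-X_{k\delta}^i$ and $V_k^i:=\int_{I_k}|X^i-u|^2\diff\tau$. We claim that for fixed $\delta$, with high probability, $H^*\le K$ and for all $i$
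\begin{equation}\label{eq:good}
\max_k\sup_{\tau\in I_k}|X_\tau^i-X_{k\delta}^i|\le5K\sqrt{d\delta},\qquad \sum_k\frac{|\Delta_k^i|^2}{2(V_k^i+\varepsilon\delta)}\le1+\varepsilon .
\end{equation}
By \eqref{eq:crude} we may intersect all events with $\{H^*\le K\}$. There the drift in \eqref{eq:scaled} is $O(1/L)$, and each coordinate of the martingale part has quadratic variation at most $4K^2\delta/L$ on $I_k$. By the exponential martingale inequality, it moves by more than $4K\sqrt\delta$ with probability at most $2N^{-2}$. A union bound gives the first estimate.

The sum in \eqref{eq:good} is the maximum over $w\in(\RR^d)^n$ of
\[
F^i(w):=\sum_k\Big(w_k\cdot\Delta_k^i-\tfrac12|w_k|^2(V_k^i+\varepsilon\delta)\Big).
\]
For fixed $w$, $e^{LF^i(w)}$ is at most a constant times a stochastic exponential, so $F^i(w)>1+\varepsilon/2$ has probability at most $CN^{-1-\varepsilon/2}$. The maximum is attained in the set where all $|w_k|\le2K/(\varepsilon\delta)$, on which $F^i$ has a Lipschitz constant independent of $N$. A union bound over $i$ and over a fixed finite net proves the second estimate.

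\step{From the trajectory to a plan} Fix a realization satisfying $H^*\le K$ and \eqref{eq:good}. Let $\nu_k$ put mass $\int_{I_k}\theta^j\diff\tau$ on $X_{k\delta}^j$ for each $j$, and mass $\varepsilon\delta$ on each of $\pm\be$. We have $\sum_j\theta^j|X^i-X^j|^2\ge|X^i-u|^2$ and $|x-\be|^2+|x+\be|^2\ge2$. Together with the first estimate in \eqref{eq:good}, this gives
\[
\int\dist\big(z,[X_{k\delta}^i,X_{(k+1)\delta}^i]\big)^2\diff\nu_k(z)\ge V_k^i+2\varepsilon\delta-CK^2\delta^{3/2}\ge V_k^i+\varepsilon\delta,
\]
once $\delta$ is small in terms of $K$, $d$ and $\varepsilon$. So every $X_{k\delta}^i$ is accessible at step $k$, and so are $\pm\be$ by constant sequences. The total mass is $(1+2\varepsilon)\Theta$. Taking also $5K\sqrt{d\delta}\le1$, we deduce from Lemma \ref{lem:relax} that
\[
H^*\le1+\exp\big(\kappa_dC_\varepsilon+\kappa_d(1+2\varepsilon)^2\Theta\big).
\]

\step{Iteration} By \eqref{eq:crude}, the remaining realizations contribute $o(1)$ to $\|H^*\|_p$. If $\Theta$ was chosen large in terms of $\varepsilon$, then $\|H^*\|_p\le\exp(\kappa_d(1+3\varepsilon)^2\Theta)$ for all large $N$. By dilation invariance we can apply this bound, conditionally on the past, to $\lceil\tau_*/\Theta\rceil$ consecutive intervals of length $\Theta$. The product of the bounds is at most $CN^{\kappa_d(1+3\varepsilon)^2\sigma^2T}$, and $\varepsilon$ is arbitrary. For the finitely many remaining $N$, the claim follows from $|u|\le H$ and the BDG and Gr\"onwall inequalities. \qed

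\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We prove two bounds on the conditional error
\[
E_r:=\max_{m,i}\Big\|\sup_{t\le T}|X_t^{m,i}-\bX_t^{m,i}|\Big\|_{r,0},\qquad r\ge2,
\]
and use the smaller one. Note that $E_r$ is almost surely finite, since the coefficients grow linearly. The first bound is Sznitman's coupling argument \cite{Sznitman}, with a global stability estimate in the spirit of \cite[Corollary 3.3]{GHV}.

\step{The coupling bound} By \ref{A1} and \ref{A2} with $\ell>0$, the map
\[
\Phi_m(x;y):=\big(x,\ |x|,\ \omega_m(x;y),\ x\,\omega_m(x;y)\big),\qquad x\in\RR^d,
\]
is globally Lipschitz in $(x,y)$, and its last two components are bounded. Put $\Phi_t^{m,i}:=\Phi_m(\bX_t^{m,i};\bM_t^{-m})$ and
\[
S_t:=\sum_m\Big|\frac1N\sum_i\big(\Phi_t^{m,i}-\EE\Phi_t^{m,i}\big)\Big|,\qquad \Delta_t:=\sum_m\frac1N\sum_i|X_t^{m,i}-\bX_t^{m,i}| .
\]
We claim that
\begin{equation}\label{eq:stab}
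|u_t^m-\bu_t^m|\le C(\Delta_t+S_t).
\end{equation}
Indeed, $|\mM_t-\bM_t|\le\Delta_t+S_t$. Hence the numerator and denominator of $u_t^m$ differ from those of $\bu_t^m$ by at most $C(\Delta_t+S_t)$. The denominator of $\bu_t^m$ is bounded below on $[0,T]$, which proves \eqref{eq:stab} when $\Delta_t+S_t$ is below a small constant. Otherwise we use $|u_t^m|\le C(1+\Delta_t+S_t)$, which is Lemma \ref{lem:con}(i) with $\theta=\frac12$ and $R=\frac2N\sum_i|X_t^{m,i}|$.

Lemma \ref{lem:one}(ii) and the Gr\"onwall inequality now give
\begin{equation}\label{eq:first}
E_r^r\le C\int_0^T\|S_t\|_{r,0}^r\diff t .
\end{equation}
Rosenthal's inequality \cite{Rosenthal} states that $\EE|\sum Y_i|^r\le C_r\big(\sum\EE|Y_i|^r+(\sum\EE|Y_i|^2)^{r/2}\big)$ for independent centered $Y_i$ and $r\ge2$. It gives $\|S_t\|_q\le CN^{-1/2}$. This proves the theorem for $p=q$, and hence for $p\le q$.

\step{Separating the outliers} Let $q<p\le2q$. Define $S_t'$ like $S_t$, with $\Phi_t^{m,i}\one_{\{|X_0^{m,i}|\le N\}}$ in place of $\Phi_t^{m,i}$, and let
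\[
A^m:=\frac1N\sum_i|X_0^{m,i}|\one_{\{|X_0^{m,i}|>N\}} .
\]
Lemma \ref{lem:one}(i) gives $\|\Phi_t^{m,i}\|_{p,0}\le C(1+|X_0^{m,i}|)$, so that
\[
\|S_t\|_{p,0}\le\|S_t'\|_{p,0}+C\sum_m(A^m+\EE A^m).
\]
By \ref{A3}, $\EE[|X_0|^p;|X_0|\le N]\le CN^{p-q}$ and $\EE[|X_0|^r;|X_0|>N]\le CN^{r-q}$ for $r\le q$. Thus $\EE A^m\le CN^{1-q}$, and Rosenthal's inequality yields
\[
\EE(S_t')^p\le C(N^{-p/2}+N^{1-q}),\qquad \EE(A^m)^q\le CN^{1-q}.
\]
By \eqref{eq:first}, there is a random variable $U\ge0$ with
\begin{equation}\label{eq:first2}
E_p\le U+C\max_mA^m,\qquad \EE U^p\le C(N^{-p/2}+N^{1-q}).
\end{equation}

\step{The speed bound} Fix $m$ and put
\[
\Lambda:=N^{\kappa\sigma^2T+\varepsilon},\qquad G^m:=1+\max_{k\ne m}\max_i|X_0^{k,i}|,\qquad V^m:=\min_i|X_0^{m,i}| .
\]
For $k\ne m$, Theorem \ref{thm:speed} bounds $\|\sup_t|u_t^k|\|_{p,0}$ and $\|\sup_t|\mM_t^k|\|_{p,0}$ by $C\Lambda G^m$. For player $m$, Lemma \ref{lem:con}(i) with $\theta=1/N$ gives
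\begin{equation}\label{eq:own}
|u_t^m|\le C\big(|X_t^{m,i}|+|\mM_t^{-m}|+(1+\log N)^{1/\ell}\big)\qquad\text{for every }i .
\end{equation}
Apply Lemma \ref{lem:one}(i) to the particle with $|X_0^{m,i}|=V^m$. This yields $\|\sup_t|u_t^m|\|_{p,0}\le C(V^m+\Lambda G^m)$. By Lemma \ref{lem:one}(ii),
\begin{equation}\label{eq:second}
E_p\le C(V^m+\Lambda G^m)\qquad\text{for every }m .
\end{equation}

\step{Conclusion} Choose $R_0$ with $\PP(|X_0^{m,1}|>R_0)\le\frac12$ for all $m$, and let $\widetilde V^m:=V^m\one_{\{V^m>R_0\}}$. Since $p/2\le q$,
\[
\EE(\widetilde V^m)^p\le\big(\EE|X_0^{m,1}|^{p/2}\big)^2\,2^{2-N}\le C2^{-N}.
\]
We combine \eqref{eq:first2} with \eqref{eq:second} for the index that maximizes $A^m$, and obtain
\[
E_p\le U+C\sum_m\big(\widetilde V^m+\min\{A^m,\Lambda G^m\}\big).
\]
The variables $A^m$ and $G^m$ are independent, $\EE(G^m)^q\le CN$, and $p-q\le q$. Therefore
\[
\EE\min\{A^m,\Lambda G^m\}^p\le\EE(A^m)^q\;\Lambda^{p-q}\;\EE(G^m)^{p-q}\le CN^{1-q}\big(\Lambda N^{1/q}\big)^{p-q}.
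\]
The theorem follows from \eqref{eq:Gamma}. \qed

\begin{remark}
For a single swarm ($M=1$), \ref{A1}--\ref{A3} give $\Err_N(p,T)\le CN^{-1/2}$ for every $p$ and all large $N$. To see this, keep only the two bounded components of $\Phi$. If $S_t$ is below a small constant, a fixed fraction of the $\bX_t^i$ lie in a fixed ball. A fixed fraction of the $X_t^i$ then have norm at most $C(1+\Delta_t)$, and \eqref{eq:stab} follows as before. The complementary event has exponentially small probability by Hoeffding's inequality. It is negligible because \eqref{eq:own} gives $\|\sup_t|u_t|\|_{2p}\le C(\log N)^{1/\ell}$ for large $N$. The critical time is thus caused by the interaction between players.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We first treat the case $\gamma=\frac12$. In the other case we build a game in which player $2$ carries an outlier, player $3$ serves as a clock, and player $1$ follows an almost optimal plan.

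\step{The Monte-Carlo bound} Take $\rE_m(x)=|x|^2$ for all $m$, and let all initial laws be uniform on $\{\pm\be\}$. We drop the index $m$. By symmetry and uniqueness, $\bu=0$. Let $\omega(x):=e^{-\alpha|x|^2}$, $\phi(x):=x\,\omega(x)$ and $w_t:=\EE\,\omega(\bX_t^1)\ge c$. The definition of $u_t$ gives
\[
w_tu_t=\frac1N\sum_i\phi(\bX_t^i)+\frac1N\sum_i\big(\phi(X_t^i)-\phi(\bX_t^i)\big)+\Big(w_t-\frac1N\sum_i\omega(X_t^i)\Big)u_t .
\]
The second term has $L^2$ norm at most $C\Err_N(2,T)$. Both factors of the third term are $O(N^{-1/2})$ in $L^4$, by Section \ref{sec:upper} with $q=4$. Next, average the equations for $X^i-\bX^i$ over $i$. The martingale term is $O(1/N)$ in $L^2$, so $\|\int_0^tu\|_2\le C(\Err_N(2,T)+1/N)$. Together,
\[
\Big\|\frac1N\sum_i\int_0^t\frac{\phi(\bX_{t'}^i)}{w_{t'}}\diff t'\Big\|_2\le C\big(\Err_N(2,T)+1/N\big).
\]
The summands are i.i.d.\ and centered, and by continuity they have positive variance for small $t>0$. Hence $\Err_N(2,T)\ge cN^{-1/2}$ for large $N$. The same bound holds for $p>2$ by monotonicity, and for $p<2$ by interpolation with $\Err_N(4,T)\le CN^{-1/2}$.

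\step{The game} Now let $\gamma=\Gamma(\kappa)<\frac12$, so that $p>q\ge2$. We describe the isotropic case. In the anisotropic case we take a plan in the line $\RR\be$. All particles then remain on this line, and by Section \ref{sec:plant} the particle system has the law of the isotropic one with $d=1$. Only this law enters the right-hand side of Corollary \ref{cor:err}.

Fix $a\in(0,1/q)$ and a plan with $v:=\tau_n^{-1}\log|z_n|>0$, and put $\beta:=a+v\sigma^2T$. Write $\Theta:=\tau_n$ and $z_n=rO\be$, where $r=e^{v\Theta}$ and $O$ is orthogonal. Extend $z$ to $[0,\infty)$ by $z(\tau+\Theta)=rOz(\tau)$, so that $|z(\tau)|\le Ce^{v\tau}$. Define
\[
z^{L}(\tau):=2L\int_\tau^{\tau+1/(2L)}z,\qquad \chi_L(y):=\big(1-\dist(y,[e^{\beta L},L^4e^{\beta L}])\big)_+,
\]
and let $\vartheta(x_3)$ be $-\lambda^{-1}\log|x_3|$ truncated to $[0,T]$, which is a Lipschitz function. Set
\[
\zeta(x_2,x_3):=\sum_L\chi_L(|x_2|)\,e^{aL}\,z^{L}\big(\sigma^2L\,\vartheta(x_3)\big).
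\]
The sum runs over the perfect squares $L\ge L_0$, with $L_0$ so large that the $\chi_L$ have disjoint supports in $[1,\infty)$. The costs are
\[
\rE_1(x):=|x_1-\zeta(x_2,x_3)|^2+|x_{-1}|^2,\qquad \rE_3(x):=|x|^2+|x_2||x_3|,\qquad \rE_m(x):=|x|^2\quad(m\ne1,3).
\]
We take $\rho_0^3$ uniform on $\{0,2\be\}$ and $\rho_0^m=\pi_q$ for $m\ne3$.

The term of $\zeta$ with index $L$ is bounded by $Ce^{\beta L}$, has Lipschitz constant at most $CL^2e^{\beta L}$, and vanishes for $|x_2|\le e^{\beta L}-1$. Hence $|\zeta|\le C|x_2|$ and $|\nabla\zeta|\le C|x_2|^2$ almost everywhere. This gives \ref{A1} with $s=3$ and \ref{A2} with $\ell=2$. The costs are strongly convex in the players' own variables. The best response is $0$ for $m\ge2$ and $\zeta(0,0)=0$, so the origin is the only Nash equilibrium.

From now on $L:=\lfloor\sqrt{\log N}\rfloor^2$, and we condition on the event $\rA_N$ of Lemma \ref{lem:outlier}. Terms of a cost that do not involve the player's own variable cancel in the consensus point. So swarm $2$ is autonomous, swarm $3$ sees only swarm $2$, and both are independent of the initial positions and the noise of swarm $1$.

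\step{The clock} Condition on a trajectory of swarm $2$ that satisfies \eqref{eq:window}. As a function of $|x_3|$, the cost $\rE_3$ has slope at least $|x_2|$. Lemma \ref{lem:con}(ii) therefore gives
\[
|u_t^3|\le\min_i|X_t^{3,i}|+\alpha^{-1}e^{-\beta L}\log N .
\]
With probability $1-2^{-N}$ some particle starts at $0$. By Lemma \ref{lem:one}(i) we get $\|\sup_t|u_t^3|\|_2\le CN^{-c}$, and $\|\sup_t|X_t^{3,i}|\|_2\le C$ for all $i$. Now $\mM^3$ has drift $-\lambda(\mM^3-u^3)$, while its martingale part and $\mM_0^3-\be$ are $O(N^{-1/2})$ in $L^2$. Hence $\|\sup_t|\mM_t^3-e^{-\lambda t}\be|\|_2\le CN^{-c}$. With high probability,
\begin{equation}\label{eq:clock}
\sup_{t\le T}|\vartheta(\mM_t^3)-t|\le L^{-3}.
\end{equation}

\step{The controls} Condition on trajectories of swarms $2$ and $3$ that satisfy \eqref{eq:window} and \eqref{eq:clock}. Divide the positions of swarm $1$ by $e^{aL}$ and pass to the time $\tau$. The swarm then solves \eqref{eq:scaled}, and by \eqref{eq:near}
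\begin{equation}\label{eq:target}
|u_\tau-\zeta_\tau|\le\min_i|X_\tau^i-\zeta_\tau|+1/L,
\end{equation}
where $\zeta_\tau=z^L(\tau+O(L^{-2}))$ is deterministic. In particular $|\zeta_\tau|\le Ce^{v\tau}$. Call $\tau$ \emph{regular} if it is farther than $1/L$ from all the times $b\Theta+\tau_j$, $b=0,1,\dots$ At regular times $\zeta_\tau=z(\tau)$.

Let $x_j,h_j$ be as in \eqref{eq:plan}. We may take $h_j=0$ wherever $x_j=z$. Since $h_j$ is bounded, on each phase $|x_j-z|$ either vanishes identically or is bounded away from zero. So there is $c_1>0$ with $|x_j-z|\ge c_1$ wherever $h_j\ne0$. Choose $\mu\in(0,1)$ and then $\delta\in(0,\frac1{10})$ such that
\[
c_0:=\max_j\frac1{2\mu^2}\int_0^{\tau_j}|h_j|^2<1,\qquad 5\delta\le(1-\mu)c_1 .
\]
We also condition on initial positions of swarm $1$ as in Lemma \ref{lem:outlier}(i).

Let $b_*:=\lfloor\tau_*/\Theta\rfloor$, and call $[b\Theta,(b+1)\Theta)$ block $b$. We use one group for each $g=(b,j)$ with $0\le b<b_*$ and $j\in[n]$. Put $x_g(\tau):=r^bO^bx_j(\tau-b\Theta)$, extended by constants outside $[b\Theta,b\Theta+\tau_j]$. For $i\in\rI_g$ let $h^i:=0$ where $\dot x_g=0$, and otherwise
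\begin{equation}\label{eq:feedback}
h^i:=\frac{\dot x_g}{\max\{|X^i-u|,\ \mu|x_g-z|\}},\qquad\text{so that}\qquad \dot\xi^i=\dot x_g\min\Big\{1,\frac{|X^i-u|}{\mu|x_g-z|}\Big\}.
\end{equation}
Then $\frac12\int|h^i|^2\le c_0$ and $|\dot\xi^i|\le|\dot x_g|\le Cr^b$, and $\xi^i$ vanishes before block $b$. By \eqref{eq:target},
\[
|X^i-u|\le2|X^i-\zeta_\tau|+1/L\le2|X^i-\xi^i|+2|\xi^i|+Ce^{v\tau}.
\]
So Lemma \ref{lem:plant} applies with $r_g=r^b$ and $s_g=\min\{(b+2)\Theta,\tau_*\}$. With high probability each group contains a particle $X^g$ with $|X^g-\xi^g|\le\delta r^b$ up to time $s_g$. By the second part of that lemma, the particle that starts within $\delta$ of $\be$ stays within $2\delta$ of $\be$ during block $0$. We work on this event.

\step{The swarm follows the plan} We claim that during each phase of each block $b<b_*$, some particle stays within $2\delta r^b$ of $z$. This holds for the first phase of block $0$. Suppose that it holds for the first $j$ phases of block $b$, where $j\in[n]$, and let $g=(b,j)$.

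By \eqref{eq:target}, $|u-z|\le3\delta r^b$ at the regular times of $[b\Theta,b\Theta+\tau_j]$. As long as $|\xi^g-x_g|\le\delta r^b$, at those regular times where $\dot x_g\ne0$ we have
\[
|X^g-u|\ge|x_g-z|-5\delta r^b\ge\mu|x_g-z|,
\]
and so $\dot\xi^g=\dot x_g$ by \eqref{eq:feedback}. The irregular times in the block have measure $O(1/L)$. By continuity, $|\xi^g-x_g|\le Cr^b/L<\delta r^b$ throughout. Thus $X^g$ stays within $2\delta r^b$ of $r^bO^bz_j$ from time $b\Theta+\tau_j$ until $s_g$. This is the claim for the next phase, which for $j=n$ is the first phase of block $b+1$.

\step{Conclusion} At the regular times of the first phase of block $b_*-1$, we have $|u|\ge(1-3\delta)r^{b_*-1}\ge ce^{v\tau_*}$. In the original variables this means that, with high probability given $\rA_N$,
\[
\int_0^T|u_t^1|^2\diff t\ge c\,e^{2\beta L}/L=N^{2\beta-o(1)}.
\]
Corollary \ref{cor:err} and Lemma \ref{lem:outlier}(ii) yield
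\[
\Err_N(p,T)^p\ge N^{1-q+(p-q)(a+v\sigma^2T)-o(1)}.
\]
By \eqref{eq:Gamma}, the theorem follows if $a$ and $v$ are close enough to $1/q$ and $\kappa$. \qed

\begin{remark}
The two exponents in \ref{A2} cannot be chosen independently, even for $p=2$. Let $k>q/2$. In the definition of $\chi_L$ and in Lemma \ref{lem:outlier}, replace $\beta$ by $\beta/k$, and add $|\zeta|^2$ to $\rE_1$. Then \ref{A1} holds for some $s$, and $\frac12|x|^2\le\rE_m(x)\le C(1+|x|^{2k})$. For large $L_0$, $\zeta$ vanishes along the mean-field trajectory on $[0,T]$, so \eqref{eq:mf} is the well-posed system with $\zeta=0$. The proof above now gives $\Err_N(2,T)^2\ge N^{1-q+(2-q/k)\beta-o(1)}$, which diverges if $T$ was chosen large.
\end{remark}

\section{Proof of Theorem \ref{thm:quad}}\label{sec:quad}

Here \eqref{eq:near} holds for swarm $1$ with $\zeta=\eta\mM^2$, and for swarm $2$ with $\zeta=0$.

\step{Two outliers} We prove (i). Fix $N\ge2$; in this step constants may depend on $N$. Let $\rA$ be the event that both $X_0^{1,2}$ and $\eta\mM_0^2$ lie in $[R\be,1.1R\be]$. By \eqref{eq:tail}, $\PP(\rA)\ge cR^{-2q}(\log R)^{-4}$ for large $R$.

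On $\rA$, all initial positions of swarm $2$ have norm at most $CR$. Apply \eqref{eq:near} and Lemma \ref{lem:one}(i), first to swarm $2$ and then to $X^{1,2}$. The drift and diffusion coefficients of these particles are thus at most $CR$ in $\|\cdot\|_{2,0}$. So there is $t_0\in(0,T]$, independent of $R$, such that with conditional probability at least $\frac12$ neither $\zeta$ nor $X^{1,2}$ moves by more than $R/10$ on $[0,t_0]$. In that case
\[
|u_t^1|\ge|\zeta_t|-|X_t^{1,2}-\zeta_t|-C\ge R/2,\qquad t\le t_0 .
\]
Corollary \ref{cor:err} gives $\Err_N(p,T)^p\ge cR^{p-2q}(\log R)^{-4}$, and we let $R\to\infty$.

\step{The controls} We turn to (ii). The idea is that in dimension $d\ge2$ a distant consensus point cannot be close to two orthogonal lines at once, so a particle on one of them receives enough noise to advance.

Let $L=\log N$, $v:=(\log2)/48$, $a\in(0,1/q)$, $\beta>a+v\sigma^2T$, $\delta:=1/100$ and $b_*:=\lfloor\tau_*/48\rfloor$. Condition on $\rA_N$, on a trajectory of swarm $2$ and on initial positions of swarm $1$, all as in Lemma \ref{lem:outlier}. Rescale swarm $1$ as in Section \ref{sec:lower}. Then \eqref{eq:target} holds with $\zeta=\eta e^{-aL}\mM^2$, and $|\zeta|\ge10\cdot2^{b_*}$. The direction $\hat\zeta:=\zeta/|\zeta|$ starts at $\be$, and we may assume that it varies by at most $\delta$ on $\tau$-intervals of length $96$.

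Let $b\le b_*$ and let $w$ be a unit vector with $w\cdot\hat\zeta_\tau\ge2^{-1/2}-\delta$. If a particle $X$ lies within $2\delta\,2^b$ of $2^bw$ at time $\tau$, then \eqref{eq:target} gives
\begin{equation}\label{eq:push}
|u|\ge|\zeta|-|X-\zeta|-\frac1L\ge X\cdot\hat\zeta-\frac{|X|^2}{2|\zeta|}-\frac1L\ge2^{b-1}.
\end{equation}

Let $t_b$ be the first $\tau\le\tau_*$ with $1+\int_0^\tau|u|^2=4^b$, and $t_b=\infty$ if there is none. We use one group for each $g=(b,\pm)$ with $0\le b<b_*$. At time $t_b$ choose, measurably, orthogonal unit vectors $w_\pm$ with $w_\pm\cdot\hat\zeta_{t_b}=2^{-1/2}$. For $i\in\rI_g$ let $h^i:=2^{-b}|X^i-u|\,w_\pm$ from $t_b$ until $\int_{t_b}^\tau|X^i-u|^2$ reaches $4^b$, and $h^i:=0$ otherwise. Then $\frac12\int|h^i|^2\le\frac12$ and
\[
\xi_\tau^i=2^{-b}\min\Big\{4^b,\int_{t_b}^\tau|X^i-u|^2\Big\}\,w_\pm,\qquad\tau\ge t_b .
\]
Lemma \ref{lem:plant} applies with $r_g=2^b$, $s_g=\min\{t_{b+2},t_b+96,\tau_*\}$ and $f^i=|\xi^i|+|u|$. With high probability each group contains a particle $X^g$ with $|X^g-\xi^g|\le\delta2^b$ up to time $s_g$. By the second part of the lemma with $f=2+|u|$, one particle also stays within $2\delta$ of $\be$ up to time $\min\{t_1,48\}$. We work on this event.

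\step{Doubling} We show by induction that for $b<b_*$,
\[
t_b\le48b\qquad\text{and}\qquad|u|\ge2^{b-2}\ \text{ on }\ [t_b,\min\{t_{b+1},t_b+48\}].
\]
For $b=0$ this follows from \eqref{eq:push} with $w=\be$. Assume it for $b$. Since $48\cdot4^{b-2}=4^{b+1}-4^b$, we get $t_{b+1}\le t_b+48$.

By orthogonality, $|u|^2\le\sum_\pm\dist(u,\RR w_\pm)^2$. On $[t_b,t_{b+1}]$ we also have $\dist(u,\RR w_\pm)\le|X^{(b,\pm)}-u|+\delta2^b$. The Minkowski inequality gives
\[
\Big(\sum_\pm\int_{t_b}^{t_{b+1}}|X^{(b,\pm)}-u|^2\Big)^{1/2}\ge\big(\sqrt3-\sqrt{96}\,\delta\big)2^b>\sqrt2\cdot2^b .
\]
So for one of the two signs, $\xi^g=2^bw_\pm$ from time $t_{b+1}$ on. By \eqref{eq:push}, $|u|\ge2^{b-1}$ on $[t_{b+1},s_g]$, which is the claim for $b+1$.

\step{Conclusion} We obtain $t_{b_*}\le\tau_*$, and hence $\int_0^{\tau_*}|u|^2\ge4^{b_*}-1\ge ce^{2v\tau_*}$. Corollary \ref{cor:err} and Lemma \ref{lem:outlier}(ii) yield
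\[
\Err_N(p,T)^p\ge N^{1-q-q\beta+p(a+v\sigma^2T)-o(1)}.
\]
Letting $\beta\downarrow a+v\sigma^2T$ and $a\uparrow1/q$ gives $\Err_N(p,T)\ge N^{-\Gamma(v)-o(1)}$. Since $v>1/70$ and $p>q$, this proves (ii). \qed

\end{document}
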